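# Identifiability Without Loss of Expressivity Requires $d+1$, $d$, or $d-2$ Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixing Gaussian priors in $d+1$ environments makes a variational autoencoder with $d$ latent variables strongly identifiable. With fewer environments one must rely on an inductive bias. We ask whether any bias can give identifiability while keeping every distribution that the model could represent. We answer this for continuous injective decoders, optimizing over all compact classes of decoders and priors and over all learning algorithms. The number of environments required is exactly $d+1$ for unique representations, $d$ for identifiability up to componentwise maps, and $d-2$ for identifiability up to affine maps. With $d-3$ or fewer, no Lie group with finitely many components can contain the indeterminacy, and the best worst-case probability that two training runs agree is zero, however much data they use. Under uniform $C^1$ control of the decoders, one environment suffices for identifiability up to orthogonal maps. Bi-Lipschitz control does not suffice.

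## 1 Introduction

A variational autoencoder (VAE) explains an observation $Y\in\mathbb R^m$ through a latent code $X\in\mathbb R^d$. Given data from $k$ environments that differ by a latent covariate shift, the model for environment $c$ is

$$
X\sim\pi_c,\qquad \epsilon\sim N(0,I_m),\qquad Y=g(X)+\epsilon, \tag{1}
$$

with independent noise and a shared injective decoder $g$. Xi and Bloem-Reddy [26] showed that, for fixed priors, the indeterminacy of $g$ is the group of transformations that preserve all the priors. With $d+1$ Gaussian "anchor" environments this group is trivial. Their aim was to obtain unique representations without giving up representative power, and to understand how this depends on the number of environments.

Environments are not the only available tool. One can also restrict the architecture, learn the priors, or regularize. Some restrictions cost nothing, because they only discard redundant decoders. For example, when $m=d$, monotone triangular decoders are strongly identifiable from one environment and still represent every positive density [27]. Could a suitable restriction likewise replace the environments in representation learning, where $d<m$ and the data manifold is unknown? Classical non-identifiability results [13, 18] do not decide this. They exhibit two equivalent decoders, and an inductive bias is free to discard one.

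Factor analysis shows what can go wrong. Take $d=1$, a standard Normal prior, and the loading vector $(\cos t,\sin t)$. As $t$ runs from $0$ to $\pi$, the distribution of $Y$ returns to its starting point while the loading changes sign. Every sign convention must therefore jump somewhere, and near the jump no finite sample determines the sign. For this family, tolerating a sign indeterminacy solves the problem. Our main result determines what must be tolerated for nonlinear decoders.

**Theorem 1.1** (Informal Statement of Theorems 2.1 and 3.1)**.** *Suppose the data come from $k$ Gaussian anchor environments. Choose the model and the learning algorithm as well as possible, and run the algorithm twice on arbitrarily large independent samples. The worst-case probability that both runs fit the data and learn the same representation is as follows.*

| Environments | Exactly | Up to componentwise maps | Up to affine maps |
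|---|---|---|---|
| $k\ge d+1$ | $1$ | $1$ | $1$ |
| $k=d$ | $1/2$ | $1$ | $1$ |
| $k=d-1,\ d-2$ | $0$ | $0$ | $1$ |
| $k\le d-3$ | $0$ | $0$ | $0$ |

*Identifiability can always be obtained without loss of expressivity exactly in the cases marked $1$.*

The environments determine $k-1$ latent coordinates. The remaining $q=d-k+1$ coordinates form a bundle over the space of data distributions, and we show that every bundle with fibre $\mathbb R^q$ over a finite complex arises in this way. An affinely identifiable model would make this a vector bundle, which is always possible only for $q\le3$.

The topological facts we use are due to others, notably Hatcher [11], Fathi [8], and Galatius and Randal-Williams [9]. Our contribution is to show that they govern identifiability. The main step is Theorem A.3.3. It converts any algorithm with a fixed positive chance of agreement, however discontinuous or randomized, into a constraint on characteristic classes.

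## 2 Anchored VAE Models

### 2.1 Model Details

A *decoder* is a continuous injective map $g:\mathbb R^d\to\mathbb R^m$ with $|g(x)|\to\infty$ as $|x|\to\infty$. Equivalently, it is an embedding of one-point compactifications $S^d\to S^m$ that sends $\infty$ to $\infty$. Let $\mathcal E$ be the set of decoders, with the metric

$$
\rho(g,g')=\sup_x\chi(g(x),g'(x)),
$$

where $\chi$ is the chordal metric on $S^m$. We write $\mathrm{Top}(d)$ for the group of homeomorphisms of $\mathbb R^d$, and $gA$ for $g\circ A$. On $\mathrm{Top}(d)$, the metric $\rho$ induces the compact-open topology.

A *parameter* $\theta=(g,\pi_1,\dots,\pi_k)$ consists of a decoder and $k$ priors with full support on $\mathbb R^d$. Priors carry the weak topology. Let $P_\theta$ be the $k$-tuple of marginals of $Y$ in Equation 1, and let $\|P-P'\|$ be the largest of the $k$ total variation distances. By Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous.

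A **model** is a compact set $\Theta$ of parameters. An example is given by all $L$-bi-Lipschitz decoders with $|g(0)|\le L$, together with priors obtained from a Gaussian through flows with the same bounds. Compactness is the usual condition under which identifiability yields consistent estimation. Some such condition is needed, since otherwise one could select an arbitrary parameter for each distribution and call the result identifiable.

A model is **anchored** if its priors are fixed at $\nu_c=N(\mu_c,I_d)$, with means whose affine hull has dimension $r=\min(k-1,d)$. We identify it with its set of decoders $\mathcal F$. After a rigid motion, the means affinely span $\mathbb R^r\times\{0\}$. We put

$$
q=d-r,\qquad x=(s,z)\in\mathbb R^r\times\mathbb R^q,
$$

and let the orthogonal group $O(q)$ act on $z$.

An anchored model is **parametric** if $P(\mathcal F)=\{P_f:f\in\mathcal F\}$ has finite covering dimension. This holds when $\mathcal F=\{f_w\}$ is indexed by a bounded set of weight vectors with $|f_w(x)-f_{w'}(x)|\le L(1+|x|)|w-w'|$, because $w\mapsto P_{f_w}$ is then Lipschitz. Unlike [26, 27], we do not assume that the decoders share an image.

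### 2.2 Model Identifiability

Let $G$ be a subgroup of $\mathrm{Top}(d)$. A model is **identifiable up to $G$** if $P_\theta=P_{\theta'}$ implies $g'\in gG$ for all its parameters. Three groups are standard:

1. the trivial group, which gives strong identifiability;
2. $G_{\rm cw}$, generated by coordinate permutations and homeomorphisms of single coordinates;
3. $G_{\rm aff}$, the invertible affine maps.

More generally, call $G$ **tame** if it is locally contractible and contains a compact Lie group $K$ whose inclusion is a weak homotopy equivalence. Every closed Lie subgroup with finitely many components is tame. So are $G_{\rm cw}$ and the group of triangular homeomorphisms, whose identity components are convex.

A model $\Theta$ **covers** $\mathcal F$ if $P(\mathcal F)\subset P(\Theta)$. This is our meaning of no loss of expressivity. The cover may use entirely different decoders, may learn its priors, and may be designed with full knowledge of $\mathcal F$.

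### 2.3 The Number of Environments

**Theorem 2.1.** *Fix $d,k\ge1$. Consider the statement that every parametric anchored model, in every observed dimension $m$, has a cover that is identifiable up to $G$.*

1. *For the trivial group, it holds if and only if $k\ge d+1$.*
2. *For $G_{\rm cw}$, it holds if and only if $k\ge d$.*
3. *For $G_{\rm aff}$, it holds if and only if $k\ge d-2$.*

*If $k\ge d-2$, there is an anchored cover with exactly the same distributions that is identifiable up to $O(q)$. If $k\le d-3$, the statement fails for every tame group.*

For $k=d-1$ and $k=d-2$, the anchors leave an infinite-dimensional group of indeterminacies. The theorem says that it can always be cut down to $O(2)$ or $O(3)$ at no cost. With one environment fewer, no reduction to a tame group is possible in general.

### 2.4 Smooth and Lipschitz Decoders

Call $\mathcal F$ *$C^1$-compact* if its members are $C^1$ immersions and it remains compact when convergence also requires locally uniform convergence of Jacobians.

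**Theorem 2.2.**

1. *For every $k\ge1$, a $C^1$-compact parametric anchored model has an anchored cover with exactly the same distributions that is identifiable up to $O(q)$.*
2. *The failures in Theorem 2.1 for the trivial group and for $G_{\rm cw}$ already occur for models with affine decoders.*
3. *If $k\le d-5$, the failure for each tame group already occurs for a model with uniformly bi-Lipschitz decoders.*

Smoothness therefore leaves the thresholds $d+1$ and $d$ unchanged, but lowers the affine threshold to a single environment. For bi-Lipschitz decoders, at least $d-4$ environments are still needed.

## 3 Inference in Multiple Environments

An algorithm might learn reproducible representations in an unidentifiable model, through its initialization or implicit regularization. We now allow for every such mechanism.

### 3.1 Agreement Between Runs

The group $\mathrm{Top}(d)$ acts on $\mathcal E$ by isometries, so

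$$
\rho_G(g,g')=\inf_{A\in G}\rho(g,g'A)
$$

is a pseudometric. An *estimator* is any randomized measurable rule that maps $n$ observations per environment to a parameter in $\Theta$. Run it twice, with independent samples from $P_f$ and independent seeds, to obtain $\hat\theta$ and $\hat\theta'$. The runs *succeed at tolerance $\alpha$* if

$$
\|P_{\hat\theta}-P_f\|\le\alpha,\qquad \|P_{\hat\theta'}-P_f\|\le\alpha,\qquad \rho_G(\hat g,\hat g')\le\alpha .
$$

Neither run has to recover $f$. The best achievable agreement is

$$
\mathrm{Agr}(\mathcal F,G)=\sup_{\Theta}\ \inf_{\alpha>0}\ \sup_{n,\hat\theta}\ \inf_{f\in\mathcal F}\ \Pr(\text{success at tolerance }\alpha). \tag{2}
$$

### 3.2 Optimal Agreement

**Theorem 3.1.** *Fix $d$ and $k$. The infimum of $\mathrm{Agr}(\mathcal F,G)$ over all $m$ and all parametric anchored models $\mathcal F$ is given by the table in Theorem 1.1. If $k\le d-3$, it is $0$ for every tame $G$.*

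*If $k\le d-1$ and $0<\delta<1$, there is such a model with affine decoders, $m=O(d\,\delta^{-2}\log(2/\delta))$, and $\mathrm{Agr}(\mathcal F,G_{\rm cw})\le\delta$.*

The failures persist for neural network decoders arbitrarily close to $\mathcal F$. Indeed, if $\|P_{f'}-P_f\|\le\alpha/2$, then success at tolerance $\alpha/2$ for $f'$ implies success at tolerance $\alpha$ for $f$. The laws of the samples differ by at most $2kn\|P_{f'}-P_f\|$. For each $n$, a sufficiently accurate network approximation $f'$ of a hard decoder $f$ is thus also hard.

## 4 Related Works

Our setting and the description of indeterminacy in Lemma A.1.2 come from [26, 27], which build on [14]. In particular, the sufficiency of $d+1$ anchors is theirs. The single-environment result for triangular maps in [27] is consistent with Theorem 2.1, since our obstructions arise from variation in the image of the decoder.

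Other single-environment results impose structure, such as piecewise affine decoders with mixture priors [16, 25], or analytic decoders with non-smooth priors [19]. Approximate identifiability is known for nearly isometric decoders [1], and for bi-Lipschitz decoders with an error that depends on the distortion [23]. The latter work also separates agreement across runs from recovery of a ground truth, as we do. These results analyze particular model classes, whereas our impossibility results hold for all compact classes at once.

Topological obstructions to continuous normal forms are known for linear systems [12], factor analysis [7], and canonicalization under linear group actions [6]. The sign example in the introduction belongs to this tradition. Agreement of independent runs has been studied by topological methods for classification and bias estimation [2, 4]. Our use of a selection theorem follows Dyer and Hamstrom [5], and our cup-product argument adapts that of Schwarz [24]. To our knowledge, the threshold $d-2$, the agreement probabilities, and the separation between $C^1$ and bi-Lipschitz decoders are new.

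## 5 Limitations and Future Work

Our negative results are worst-case statements. The hard distribution may depend on the estimator and the sample size, and we drive the agreement to zero by letting $m$ grow. Our positive results are existence theorems. They produce a reproducible representation, which need not be the one that generated the data, and they do not give an efficient algorithm.

We have treated Gaussian mean shifts and compact classes of continuous injective decoders. Other anchors, or discontinuous or non-injective decoders, may have different thresholds. For bi-Lipschitz decoders we place the affine threshold between $d-4$ and $d-2$, and leave its exact value open.

## A Appendix

Section A.1 collects cited facts and describes the indeterminacy group. Section A.2 constructs identifiable covers, Section A.3 develops the obstruction, and Section A.4 proves the main theorems.

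### A.1 Theoretical Development

A group is *locally contractible* if each neighbourhood of the identity contains a smaller one that contracts within it. An *$\mathbb R^n$-bundle* has structure group $\mathrm{Top}(n)$. It *reduces to $G$* if it admits transition functions with values in $G$. If $K\subset G$ is a weak homotopy equivalence, every $G$-bundle over a finite complex reduces to $K$. We write $\gamma$ for the standard Gaussian on $\mathbb R^q$, and $H_q\subset\mathrm{Top}(q)$ for the subgroup preserving it.

We use five published results.

**(F1)** $\mathrm{Top}(n)$ is locally contractible [15]. The inclusion $O(n)\subset\mathrm{Top}(n)$ is a weak homotopy equivalence for $n\le3$ [17, 11].

**(F2)** For a nonatomic probability measure of full support on a closed connected manifold, the group of measure-preserving homeomorphisms is locally contractible. Its inclusion in the full homeomorphism group is a weak homotopy equivalence [8].

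**(F3)** [21, Theorem 1.2] Let $\varphi$ be a lower semicontinuous map from a finite-dimensional compact metric space to the nonempty closed subsets of a complete metric space. Suppose every value is weakly contractible. Suppose also that each neighbourhood $U$ of a point in the union of the values contains a neighbourhood $V$ of that point such that, for every value $S$, every map of a sphere into $V\cap S$ is null-homotopic in $U\cap S$. Then $\varphi$ has a continuous selection.

**(F4)** [9, Section 2.1 and Proposition 2.2] There are characteristic classes $\mathcal L_j$ of $\mathbb R^n$-bundles, of degree $4j$ with coefficients in $\mathbb Z[1/(2j+1)!]$, that are unchanged by adding a trivial summand. Let $C_p$ be cyclic of odd prime order, and let $\zeta$ generate $H^2(BC_p;\mathbb F_p)$. All powers of $\zeta$ are nonzero. For $n\in\{4,6\}$ and any integers $t_j$, there is an $\mathbb R^n$-bundle over $BC_p$ with

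$$
\mathcal L_j=t_j\zeta^{2j}\pmod p\qquad\text{for }2\le j\le(p-3)/2 .
$$

For $n=6$, it can be taken to come from the cone on an action of $C_p$ on $S^5$ by orientation-preserving diffeomorphisms.

**(F5)** For every probability measure $\pi$ on $\mathbb R^q$, there is a unique coupling of $\gamma$ and $\pi$ with cyclically monotone support, and it is induced by the gradient of a convex function [20]. This *Brenier map* is a homeomorphism of $\mathbb R^q$ when $\pi$ has a continuous positive density [3].

**Lemma A.1.1.** *The action of $\mathrm{Top}(d)$ on $\mathcal E$ is continuous. If $g_n\to g$ and $g_nA_n\to gA$ in $\mathcal E$, then $A_n\to A$.*

*Proof.* The quantities $\rho(g_nA_n,gA)$ and $\rho(gA_n,gA)$ differ by at most $\rho(g_n,g)$. Both claims follow because $g$ and $g^{-1}$ are uniformly continuous on the compact sets $S^d$ and $g(S^d)$. □

Let $\mathcal A$ be the group of maps $A(s,z)=(s,A_sz)$ with $s\mapsto A_s\in H_q$ continuous. As a topological group, it is $C(\mathbb R^r,H_q)$ with the compact-open topology.

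**Lemma A.1.2** (after [26])**.** *If $P_\theta=P_{\theta'}$, then $g'=gA$ for some $A\in\mathrm{Top}(d)$. With the anchor priors, $P_f=P_{f'}$ if and only if $f'\in f\mathcal A$.*

*Proof.* Gaussian convolution is injective, so $g_\#\pi_c=g'_\#\pi'_c$. The supports of these measures are the closed sets $g(\mathbb R^d)$ and $g'(\mathbb R^d)$. Hence $A=g^{-1}g'$ is a homeomorphism.

With the anchor priors, $A$ preserves each $\nu_c$. It therefore preserves each ratio $d\nu_c/d\nu_1$ almost everywhere, and everywhere by continuity. The log-ratios are $(\mu_c-\mu_1)^\top x$ plus constants, so $A$ preserves $s$. Disintegration shows that $A_s$ preserves $\gamma$ for almost every $s$, and hence for every $s$. The converse is immediate. □

**Lemma A.1.3.** *The group $\mathcal A$ is locally contractible. The inclusions $H_q\subset\mathcal A$ and $H_q\subset\mathrm{Top}(q)$ are weak homotopy equivalences.*

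*Proof.* For $q\le1$ we have $H_q=O(q)$. For $q\ge2$, a radial homeomorphism carries $\gamma$ to the round measure on $S^q$. Rotations then give local sections of evaluation at $\infty$, both on $\mathrm{Homeo}(S^q,\gamma)$ and on $\mathrm{Homeo}(S^q)$. These groups are thus bundles over $S^q$, with fibres $H_q$ and $\mathrm{Top}(q)$. By (F2) and the five lemma, $H_q\subset\mathrm{Top}(q)$ is a weak homotopy equivalence. By (F2) and local triviality, $H_q$ is locally contractible.

The deformation $A_s\mapsto A_{ts}$, for $0\le t\le1$, retracts $\mathcal A$ onto the constant maps $H_q$. It fixes the identity, so it keeps sufficiently small neighbourhoods of the identity within any given one. This proves the claims about $\mathcal A$. □

### A.2 Constructing Identifiable Covers

We first choose one orbit of a compact group for each distribution.

**Lemma A.2.1.** *Let a metrizable group $\Gamma$ act continuously on the right of a completely metrizable space $Z$, with closed orbits. Assume:*

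1. *if $y_n\to y$ and $y_nA_n\to y$, then $A_n\to\mathrm{id}$;*
2. *$\Gamma$ is locally contractible and contains a compact Lie group $K$ whose inclusion is a weak homotopy equivalence.*

*Let $\mathcal F\subset Z$ be compact. Let $P:\mathcal F\to M$ be a continuous surjection onto a finite-dimensional metric space, with each fibre contained in one $\Gamma$-orbit. Then there is a compact $W\subset M\times Z$ whose slice over each $P(f)$ is a single $K$-orbit in $f\Gamma$.*

*Proof.* By assumption 1, the action is free and $A\mapsto yA$ is a homeomorphism onto the orbit of $y$. The quotient $Z/K$ is complete in the Hausdorff metric associated with a complete metric on $Z$. The maps $Z\to Z/K$ and $\Gamma\to\Gamma/K$ are principal bundles [10].

Set $\varphi(P(f))=f\Gamma/K$. This is a closed set homeomorphic to $\Gamma/K$, which is weakly contractible by assumption 2.

For lower semicontinuity, let $P(f_n)\to b$. Along a subsequence, $f_n\to f$ with $P(f)=b$. Each point $[fA]$ of $\varphi(b)$ is then the limit of the points $[f_nA]\in\varphi(P(f_n))$.

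For the local condition in (F3), take a local section of $Z\to Z/K$ through $y$. A sphere that lies in one value of $\varphi$ and close to $[y]$ lifts to a sphere close to $y$ in one $\Gamma$-orbit. Write the lift as $x\mapsto y'A(x)$, where $y'$ is one of its points. By assumption 1, $A(x)$ is uniformly close to the identity. Contracting it near the identity and projecting gives a contraction near $[y]$. The neighbourhoods involved do not depend on the orbit.

Thus $\varphi$ has a continuous selection $\psi$. The set $W=\{(b,y):[y]=\psi(b)\}$ is compact because $M$ and $K$ are. □

**Proposition A.2.2.** *Let $\mathcal F$ be a parametric anchored model. If $q\le3$, or if $\mathcal F$ is $C^1$-compact, there is an anchored model $\mathcal F'$ with $P(\mathcal F')=P(\mathcal F)$ that is identifiable up to $O(q)$.*

*Proof.* Suppose $q\le3$. The space $\mathcal E$ is completely metrizable, being a $G_\delta$ subset of the space of pointed maps $S^d\to S^m$. By Lemma A.1.2, the $\mathcal A$-orbits are the fibres of $f\mapsto P_f$, so they are closed. Lemmas A.1.1 and A.1.3 and (F1) verify the other hypotheses of Lemma A.2.1 for $(Z,\Gamma,K)=(\mathcal E,\mathcal A,O(q))$. Take $\mathcal F'$ to be the projection of $W$ to $\mathcal E$.

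Now suppose $\mathcal F$ is $C^1$-compact. We first choose coordinates, and then restore the Gaussian priors.

*Choosing coordinates.* Let $Z$ consist of the $g\in\mathcal E$ for which $\partial_zg$ exists, is continuous, and has rank $q$ everywhere. Add locally uniform convergence of $\partial_zg$ to the topology. The pairs $(g,\partial_zg)$ form a $G_\delta$ subset of $\mathcal E\times C(\mathbb R^d,\mathbb R^{m\times q})$, so $Z$ is completely metrizable.

Let $\Gamma=C(\mathbb R^r,\mathrm{Diff}^1(\mathbb R^q))$, using the compact-open $C^1$ topology on diffeomorphisms. The homotopy

$$
a_t(z)=a(0)+\frac{a(tz)-a(0)}{t},\qquad a_0(z)=a(0)+Da(0)z,
$$

retracts $\mathrm{Diff}^1(\mathbb R^q)$ onto the affine group and fixes that group. Together with the deformation in Lemma A.1.3, this gives assumption 2 with $K=O(q)$.

If $g,gA\in Z$ and the homeomorphism $A$ preserves $s$, then each $A_s$ is a change of coordinates between $C^1$ embeddings. Writing $+$ for the pseudoinverse,

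$$
DA_s(z)=[\partial_zg(s,A_sz)]^{+}\,\partial_z(gA)(s,z). \tag{3}
$$

In particular $A\in\Gamma$, so each fibre of $P$ on $\mathcal F$ lies in one orbit. Orbits are closed: if $gA_n\to g'$, then $g'$ has the same image as $g$, and $g^{-1}g'=\lim A_n$ preserves $s$. Equation 3 and Lemma A.1.1 give assumption 1, and the chain rule gives continuity of the action. Lemma A.2.1 now provides $W$.

*Restoring the priors.* For $(P,g)\in W$, write $g=fA$ with $f\in\mathcal F$ and $P_f=P$, and put $\pi_s=(A_s^{-1})_\#\gamma$. This measure has a continuous positive density. By Lemma A.1.2 it does not depend on the choice of $f$. By Lemma A.1.1 and compactness of $\mathcal F$, it depends weakly continuously on $(P,g,s)$. Let $T_s\in\mathrm{Top}(q)$ be the Brenier map from $\gamma$ to $\pi_s$.

The map $T_s$ also depends continuously on $(P,g,s)$. Indeed, weak limits of cyclically monotone couplings are cyclically monotone, so uniqueness in (F5) gives convergence of the maps in $\gamma$-probability. Monotone maps that converge in $\gamma$-probability to a continuous map converge locally uniformly.

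Hence $\Psi(P,g)(s,z)=g(s,T_sz)$ defines a continuous map $\Psi:W\to\mathcal E$. Since $A_sT_s$ preserves $\gamma$, we have $P_{\Psi(P,g)}=P$. Replacing $g$ by $gR$ with $R\in O(q)$ replaces $T_s$ by $R^{-1}T_sR$, so $\Psi(P,gR)=\Psi(P,g)R$. Take $\mathcal F'=\Psi(W)$. □

**Lemma A.2.3.** *If $\mathcal F$ has a cover identifiable up to $G$, then $\mathrm{Agr}(\mathcal F,G)=1$. If moreover $G$ has two elements, then $\mathrm{Agr}(\mathcal F,\{\mathrm{id}\})\ge1/2$.*

*Proof.* Let $\Theta$ be the cover. The set $P(\Theta)$ is compact in total variation. It is therefore tight, and its weak and total variation topologies coincide. Choose $\hat\theta$ measurably to minimize the bounded-Lipschitz distance between $P_\theta$ and the empirical measures. Then $\|P_{\hat\theta}-P_\theta\|\to0$ in probability, uniformly over $\theta\in\Theta$.

Compactness and identifiability imply that $\rho_G(g,g')\to0$ uniformly as $\|P_\theta-P_{\theta'}\|\to0$. This proves the first claim. If $|G|=2$, then with probability $1-o(1)$ each run lands within $\alpha/2$ of one of two fixed decoders. Two independent runs choose the same one with probability at least $(1-o(1))^2/2$. □

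### A.3 Obstructions to Agreement

#### A.3.1 Every Bundle Arises from a VAE

**Lemma A.3.1.** *Let $\xi$ be an $\mathbb R^q$-bundle over a finite simplicial complex $B$. There are a parametric anchored model $\mathcal F_\xi$ and a homeomorphism $b\mapsto P_b$ from $B$ onto $P(\mathcal F_\xi)$ with the following property. The sets*

$$
\mathrm{Fr}_b=f\,\mathrm{Top}(d),\qquad f\in\mathcal F_\xi,\quad P_f=P_b,
$$

*are disjoint, and their union $\mathrm{Fr}\subset\mathcal E$ is the principal $\mathrm{Top}(d)$-bundle of $\mathbb R^r\oplus\xi$.*

*Proof.* By Lemma A.1.3, $\xi$ has transition functions $h_{ji}:U_i\cap U_j\to H_q$ on a finite open cover. Choose a partition of unity $\lambda_i$ with compact supports $B_i\subset U_i$, and an embedding $\iota$ of $B$ in a Euclidean space. For $b\in U_i$, define

$$
f_{b,i}(s,z)=\Big(s,\ \iota(b),\ \big(\lambda_j(b)\,h_{ji}(b)z\big)_j\Big), \tag{4}
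$$

where the $j$th entry is zero if $b\notin U_j$.

Near any $b$, some $\lambda_j$ is bounded below and $h_{ji}$ stays in a compact subset of $\mathrm{Top}(q)$. Hence $f_{b,i}$ is injective and tends to infinity locally uniformly in $b$. It follows that $b\mapsto f_{b,i}\in\mathcal E$ is continuous, and that $\mathcal F_\xi=\bigcup_i\{f_{b,i}:b\in B_i\}$ is compact.

The cocycle identity gives $f_{b,i}=f_{b,j}\circ(\mathrm{id}\times h_{ji}(b))$. Thus $P_b=P_{f_{b,i}}$ does not depend on $i$. The image of $f_{b,i}$ determines $\iota(b)$, so the sets $\mathrm{Fr}_b$ are disjoint. By Lemma A.1.2, $b\mapsto P_b$ is a continuous injection, and hence a homeomorphism onto its image. By Lemma A.1.1, the maps $(b,A)\mapsto f_{b,i}A$ are local trivializations of $\mathrm{Fr}$, with transition functions $\mathrm{id}\times h_{ji}$. □

If the $h_{ji}$ are orthogonal, the decoders in Equation 4 are affine. If the $h_{ji}$ take finitely many values, all bi-Lipschitz, the decoders are uniformly bi-Lipschitz.

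We fix a metric on $B$ and write $b(g)$ for the projection of $g\in\mathrm{Fr}$.

#### A.3.2 From Approximate Agreement to Exact Structure

**Lemma A.3.2.** *Let $G\subset\mathrm{Top}(d)$ be a locally contractible subgroup, and let $C\subset\mathrm{Fr}$ be compact. There is $\eta_0>0$ with the following property. Let $X$ be a finite simplicial complex with $\dim X\le\dim B$, let $\beta:X\to B$ be continuous, and assign $g_v\in C$ to each vertex $v$. Suppose that*

$$
\rho_G(g_v,g_w)<\eta_0,\qquad \operatorname{dist}(\beta(x),b(g_v))<\eta_0
$$

*whenever $v,w$ are vertices of a simplex containing $x$. Then $\beta^*\mathrm{Fr}$ reduces to $G$.*

*Proof.* Write $o(1)$ for a bound that tends to zero with $\eta_0$, uniformly in $X$, $\beta$ and the $g_v$. We use two observations.

(i) Within distance $o(1)$ of a point of $C$, two decoders with the same image differ by a homeomorphism $o(1)$-close to the identity. Conversely, composing such a decoder with such a homeomorphism moves it by $o(1)$. This follows from Lemma A.1.1 and compactness.

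(ii) A map from the boundary of a simplex into $G$ that is $o(1)$-close to the identity extends over the simplex with the same property. This also holds for $\mathrm{Top}(d)$, by (F1).

For each simplex $\sigma$, let $g_\sigma$ be the decoder at one of its vertices. Write $g_\sigma=f_{b,i}A$ with $b\in B_i$. For small $\eta_0$ we have $\beta(\sigma)\subset U_i$. Then $e_\sigma(x)=f_{\beta(x),i}A$ is a section over $\sigma$ that is $o(1)$-close to $g_\sigma$.

By induction on dimension, we construct sections $t_\sigma$ over $\sigma$ such that

$$
\rho(t_\sigma(x),g_\sigma)=o(1),\qquad t_\sigma(x)\in t_\tau(x)G\quad\text{for }x\in\tau\subset\sigma. \tag{5}
$$

At vertices, take $t_\sigma=e_\sigma$. For a general $\sigma$ and each proper face $\tau$, choose $A_\tau\in G$ with $\rho(g_\tau A_\tau,g_\sigma)<\eta_0$. The action is isometric, so $t_\tau A_\tau$ is $o(1)$-close to $g_\sigma$.

We first build a section $t$ on $\partial\sigma$ that is $o(1)$-close to $g_\sigma$ and lies in $t_\tau G$ on each face $\tau$. Proceed in increasing dimension, taking $t=t_\tau A_\tau$ at vertices. If $t$ is defined on $\partial\tau$, then there $t=t_\tau A_\tau a$ for a continuous map $a:\partial\tau\to G$. By (i), $a$ is $o(1)$-close to the identity. Extending $a$ by (ii) extends $t$ over $\tau$.

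Next write $t=e_\sigma a'$ on $\partial\sigma$, with $a'$ taking values in $\mathrm{Top}(d)$. Extend $a'$ over $\sigma$ by (i) and (ii), and set $t_\sigma=e_\sigma a'$. The number of successive losses in these estimates is bounded in terms of $\dim B$, so Equation 5 holds uniformly.

The sets $t_\sigma(x)G$ now specify one $G$-orbit in each fibre. It remains to find continuous local sections through these orbits. Fix a vertex $v$, and treat the simplices containing $v$ in increasing dimension. On such a simplex $\sigma$, the section is already given on the union of the proper faces containing $v$. This union is a retract of $\sigma$, so the section extends as a $G$-valued function in the trivialization $t_\sigma$. We obtain a section on the star of $v$. The open stars cover $X$, and the transition functions between these sections lie in $G$. □

#### A.3.3 From Algorithms to Characteristic Classes

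A randomized algorithm may divide its output among several representations, which can split, merge, or be permuted as the distribution varies. The next result shows that these can be tracked on a number of pieces of $B$ that depends only on the agreement probability.

**Theorem A.3.3.** *Let $G\subset\mathrm{Top}(d)$ be a locally contractible subgroup. For $0<\delta<1$, put*

$$
T=\lceil\log_{3/2}(1/\delta)\rceil,\qquad N=T\lceil34/\delta^2\rceil .
$$

1. *If $\mathrm{Agr}(\mathcal F_\xi,G)>1/2$, then $\mathbb R^r\oplus\xi$ reduces to $G$.*
2. *Let $p>2/\delta$ be prime. Let $u$ be a mod $p$ characteristic class of positive degree that vanishes on all $\mathbb R^d$-bundles over finite complexes that reduce to $G$. If $\mathrm{Agr}(\mathcal F_\xi,G)>\delta$, then $u(\mathbb R^r\oplus\xi)^N=0$.*

*Proof.* Suppose $\mathrm{Agr}(\mathcal F_\xi,G)>\delta$, taking $\delta>1/2$ for part 1. Then there is a model $\Theta$ in which, at every tolerance, some estimator succeeds with probability greater than $\delta$ for all $b\in B$.

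*Step 1: rounding to exact fits.* The set $\Theta_0=\{\theta\in\Theta:P_\theta\in P(\mathcal F_\xi)\}$ is compact and nonempty. By Lemma A.1.2, its decoders form a compact set $C\subset\mathrm{Fr}$. Take $\eta_0$ from Lemma A.3.2.

The Hausdorff distance between the images of two decoders in $S^m$ is at most their $\rho_G$-distance. Since the image determines $b(g)$, compactness shows that $b(\cdot)$ is uniformly continuous on $(C,\rho_G)$. We can therefore choose $\eta>0$ such that $8\cdot10^T\eta<\eta_0$ and, on $C$,

$$
\rho_G(g,g')\le10^T\eta\ \Longrightarrow\ \operatorname{dist}(b(g),b(g'))<\eta_0/4. \tag{6}
$$

Let $\theta\mapsto\theta^*$ be a Borel nearest-point map from $\Theta$ to $\Theta_0$, and write $g^*$ for the decoder of $\theta^*$. By compactness, there is $\alpha<\eta/3$ such that

$$
\|P_\theta-P_b\|\le\alpha\ \Longrightarrow\ \rho(g,g^*)<\eta/3\ \text{ and }\ \operatorname{dist}(b(g^*),b)<\eta .
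$$

Fix a successful estimator for this tolerance. Let $Q_b$ be the law of $\hat g^*$ under $P_b$, multiplied by the weight

$$
g\mapsto\max\big(0,\ \min(1,\ 2-\operatorname{dist}(b(g),b)/\eta)\big).
$$

This is a measure on $C$ of mass at most one. The sample size is finite, so $b\mapsto Q_b$ is continuous in total variation. This holds without any regularity of the estimator.

From now on, distances and open balls in $C$ refer to $\rho_G$. Success implies that the two rounded decoders have weight one and are less than $\eta$ apart. By Fubini's theorem, for each $b$ some ball of radius $\eta$ has $Q_b$-mass greater than $\delta$. Moreover, Equation 6 gives

$$
Q_b(\operatorname{ball}(g,10^T\eta))>0\ \Longrightarrow\ \operatorname{dist}(b(g),b)<\eta_0/2. \tag{7}
$$

Put $\kappa=\delta-1/2$ for part 1 and $\kappa=\delta^2/100$ for part 2. Subdivide $B$ until its simplices have diameter below $\eta_0/2$, and $|Q_v(S)-Q_w(S)|<\kappa$ for all adjacent vertices $v,w$ and all Borel sets $S$.

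*Step 2: proof of part 1.* At each vertex choose $g_v$ with $Q_v(\operatorname{ball}(g_v,\eta))>\delta$. For adjacent $v,w$, both balls have $Q_v$-mass above $1/2$, so they meet. Thus $\rho_G(g_v,g_w)<2\eta$. By Equation 7, Lemma A.3.2 applies with $X=B$.

*Step 3: separated clusters.* For part 2, fix a vertex $v$ and let

$$
a_j(v)=\sup_{g\in C}Q_v(\operatorname{ball}(g,10^j\eta)).
$$

These numbers lie in $(\delta,1]$, so some $0\le j<T$ satisfies $a_{j+1}(v)\le\frac32a_j(v)$. Fix such a $j$, and write

$$
\ell=10^j\eta,\qquad a=a_j(v),\qquad M_v(g)=Q_v(\operatorname{ball}(g,\ell)).
$$

Call $g$ *heavy for $v$* if $M_v(g)>0.8a$. If two heavy points are within $9\ell$, their $\ell$-balls lie in one ball of radius $10\ell$. That ball has mass at most $1.5a$, so the two smaller balls meet. Therefore any two heavy points are either less than $2\ell$ or more than $9\ell$ apart.

Being less than $2\ell$ apart is thus an equivalence relation on heavy points. Call its classes *clusters*. Balls around points of different clusters are disjoint, so there are at most $1.25/\delta$ clusters. The *height* of a cluster is the supremum of $M_v$ on it. The largest height is $a$.

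*Step 4: colouring the vertices.* The number of multiples of $3\kappa$ in the interval $(0.8a+\kappa,\ a-\kappa)$ is at least

$$
\frac{0.2\delta-2\kappa}{3\kappa}-1=\frac{20}{3\delta}-\frac53\ge\frac5\delta .
$$

Each height is within $\kappa$ of at most one of them. Choose one, $\omega$, that is farther than $\kappa$ from every height, and give $v$ the colour $(j,\omega)$. There are at most $N$ colours.

Retain the clusters of height greater than $\omega$. There is at least one, and each contains a point with $M_v>\omega+\kappa$. Let $R_v$ consist of one such point from each retained cluster.

Suppose $v,w$ are adjacent and have the same colour. If $g\in R_v$, then $M_w(g)>\omega>0.8a_j(w)$. Hence $g$ belongs to a retained cluster for $w$, and exactly one point of $R_w$ is less than $2\ell$ from it. By symmetry, this defines a bijection $R_v\to R_w$.

These bijections are compatible on every triangle with vertices of one colour. Indeed, composing two of them moves a point by less than $4\ell$. The initial and final points are both heavy for the last vertex, so by Step 3 they are less than $2\ell$ apart.

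*Step 5: cohomology.* Let $B'$ be the full subcomplex spanned by the vertices of one colour. The compatible bijections define a simplicial covering $\beta:X\to B'$, whose vertices are the pairs $(v,g)$ with $g\in R_v$. Assign the decoder $g$ to $(v,g)$. By Equation 7 and Lemma A.3.2, $\beta^*\mathrm{Fr}$ reduces to $G$. Writing $\bar u=u(\mathbb R^r\oplus\xi)$, we obtain $\beta^*\bar u=0$.

Over each component of $B'$, the number of sheets is positive and less than $p$. Transfer composed with $\beta^*$ is multiplication by this number, so $\beta^*$ is injective modulo $p$. Thus $\bar u$ vanishes on $B'$.

The union of the open stars in $B$ of the vertices of $B'$ deformation retracts onto $B'$. As the colour varies, these unions form an open cover of $B$ by at most $N$ sets, on each of which $\bar u$ vanishes. Lift $\bar u$ to cohomology relative to each set. The product of the lifts lies in $H^*(B,B;\mathbb F_p)=0$, so $\bar u^N=0$. □

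### A.4 Identifiability Analysis

*Proof of Theorem 3.1.* The four rows of the table correspond to $q=0$, $q=1$, $q\in\{2,3\}$ and $q\ge4$. The group $O(0)$ is trivial, $O(1)\subset G_{\rm cw}$, and $O(q)\subset G_{\rm aff}$. Proposition A.2.2 and Lemma A.2.3 therefore give all entries equal to $1$, and the lower bound $1/2$ for $q=1$. It remains to prove the upper bounds.

*The trivial group, $q=1$.* Let $\xi$ be the Möbius line bundle over the circle. Then $\mathbb R^r\oplus\xi$ is nonorientable, and hence nontrivial. Part 1 of Theorem A.3.3 gives $\mathrm{Agr}(\mathcal F_\xi,\{\mathrm{id}\})\le1/2$.

*The componentwise group, $q\ge2$.* Fix $\delta$, and let $N$ be as in Theorem A.3.3. Over $B=\mathbb{CP}^{2N}$, let $\xi$ be the tautological complex line bundle plus a trivial bundle of real rank $q-2$. Choose a prime $p>\max(3,d,2/\delta)$, and take $u=\mathcal L_1$ modulo $p$. On vector bundles, $\mathcal L_1$ is one third of the first Pontryagin class.

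A $G_{\rm cw}$-bundle reduces to the group of signed permutations. The order of this group is prime to $p$, so $u$ vanishes on the bundle. On the other hand, $u(\mathbb R^r\oplus\xi)$ is a nonzero multiple of the square of a generator of $H^2(\mathbb{CP}^{2N};\mathbb F_p)$. Its $N$th power is nonzero. Hence $\mathrm{Agr}(\mathcal F_\xi,G_{\rm cw})\le\delta$, and the same bound follows for the trivial group.

The bundle has orthogonal transition functions on $2N+1$ charts, and $B$ embeds in $\mathbb R^{8N}$. Equation 4 thus gives affine decoders with $m=r+8N+q(2N+1)$, as claimed.

*Tame groups, $q\ge4$.* Fix $\delta$ and $N$ as before. Let $K\subset G$ be the compact Lie group in the definition of tameness. The algebra $H^*(BK;\mathbb Q)$ is finitely generated, so the pullbacks of $\mathcal L_2,\mathcal L_3,\dots$ are algebraically dependent. Hence there is a nonzero integer polynomial

$$
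u(\mathcal L_2,\dots,\mathcal L_J),
$$

homogeneous of positive cohomological degree, that vanishes rationally on $BK$. The space $BK$ has finite type. After multiplying $u$ by a nonzero integer, it therefore vanishes on $BK$ with coefficients in $\mathbb Z[1/(2J+1)!]$. For every prime $p>2J+1$, it then vanishes modulo $p$ on all bundles over finite complexes that reduce to $G$.

Choose integers $t=(t_2,\dots,t_J)$ with $u(t)\ne0$, and a prime

$$
p>\max\big(2J+3,\ 2/\delta,\ |u(t)|\big).
$$

By (F4), there is an $\mathbb R^4$-bundle over $BC_p$ on which $u$ equals $u(t)\zeta^{(\deg u)/2}$. All powers of this class are nonzero. Restrict the bundle to a lens space $B\subset BC_p$ of dimension greater than $N\deg u$, and add a trivial summand to obtain an $\mathbb R^q$-bundle $\xi$. Then $u(\mathbb R^r\oplus\xi)^N\ne0$, so $\mathrm{Agr}(\mathcal F_\xi,G)\le\delta$. Since $\delta$ was arbitrary, the infimum is zero. □

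*Proof of Theorem 2.1.* The positive statements follow from Proposition A.2.2. In each remaining case, Theorem 3.1 gives a model with $\mathrm{Agr}(\mathcal F,G)<1$. By Lemma A.2.3, it has no cover identifiable up to $G$. □

*Proof of Theorem 2.2.* Part 1 is contained in Proposition A.2.2. For part 2, the Möbius and tautological bundles have orthogonal transition functions, so Equation 4 gives affine decoders.

For part 3 we have $q\ge6$, and can use the case $n=6$ of (F4) in the proof of Theorem 3.1. The bundle then comes from a smooth action of $C_p$ on $S^5$. Averaging the round volume form gives an invariant form with the same total volume. By Moser's theorem [22], a diffeomorphism carries this form to the round one. After conjugating, we may thus assume that the action preserves the round measure.

For each element $\phi$ of the action, the cone $z\mapsto|z|\phi(z/|z|)$ is bi-Lipschitz and preserves the standard Gaussian on $\mathbb R^6$. The transition functions of $\xi$ can therefore be chosen in a finite group of bi-Lipschitz elements of $H_q$. The decoders in Equation 4 are then uniformly bi-Lipschitz. □
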